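# Minimax Limits of Off-Policy Evaluation for New Insurance Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernelized inverse propensity score estimator evaluates prices that were never offered at rate $n^{-1/2}$. It needs no model for the policyholders' features, but the expected reward must be linear in given basis functions of the price. We study how far this result extends to conversion models with a link function, whose intercept and slope are $s$-Hölder functions of $p$ features. The propensities and the feature density are known, bounded, and bounded away from zero. For the logit link and five equally spaced prices, the minimax root mean square error has exact order $n^{-\min\{1/2,\,5s/(4s+p)\}}$ for every $s>0$, provided that the slope stays away from zero and the conversion probability at the central price stays away from $1/2$. For arbitrary finite menus, we find the smoothness at which the parametric rate is lost under the probit and log links and, outside a null set of coefficient values, under the logit link. Below this threshold we prove multiscale lower bounds. For the logit link we attain them in explicit ranges of $s$.

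## 1 Introduction

A pricing experiment tests a few premium adjustments, while the tariff that is eventually deployed may use others. Its value must then be inferred through a model for the response of demand to price.

Günther, Semenovich and Wüthrich (2026) assume that, for each policyholder, the expected reward is a linear combination of known functions of the price. The coefficients may depend arbitrarily on the features. Their kernelized inverse propensity score (IPS) estimator is unbiased at new prices (their Proposition 4.2), and therefore converges at rate $n^{-1/2}$ for bounded rewards and propensities bounded below. Swaminathan et al. (2017) and Demirer et al. (2019) use the same linear structure. Other approaches to limited overlap rely on balancing weights (Elmachtoub et al., 2023) or partial identification (Khan et al., 2023).

Actuarial conversion models usually contain a nonlinear link. Two logged prices still identify the intercept and the slope, but the value of a new price becomes a nonlinear integral functional of the conversion probabilities. The classical rate for such functionals is $n^{-4s/(4s+p)}$, with root-$n$ estimation from $s=p/4$ onward (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008, 2009).

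Additional prices overidentify the model and permit Neyman orthogonality of higher order, a notion due to Mackey et al. (2018). The closest work is Bonhomme et al. (2024), who construct orthogonal scores of order $k$ in likelihood models; see also Jin et al. (2025) and Bonhomme et al. (2026). Their root-$n$ guarantee requires a nuisance error $o(n^{-1/(2k+2)})$. At the usual regression rate this means $s>p/(2k)$. It is a sufficient condition and does not give the minimax rate.

We obtain three results, under the assumptions of Section 2. First, the exact threshold for root-$n$ evaluation is $s\ge p/(2k+2)$, where $k$ depends on the number $d$ of logged prices. It equals $d-1$ for the log link and $\lfloor d/2\rfloor$ for the probit link. For the logit link, outside a null set of coefficient values, it is the largest integer with $k(k+3)/2\le d$.

Second, below the threshold no estimator converges faster than $n^{-\alpha}$, where
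$$
\alpha=\frac{(2k+2)s}{p+(2k+2)s}\quad(k\text{ odd}),\qquad
\alpha=\frac{(2k+1)s}{p+2ks}\quad(k\text{ even}).
$$
This holds for each fixed feature law, logging scheme and target policy that uses a new price. For even $k$, the proof couples perturbations on logarithmically many scales without losing a logarithmic factor.

Third, we match this bound for the logit link, again outside the null set. For even $k$, the minimax rate below the threshold is $n^{-\alpha}$ if and only if $k=2$ or $s\le1$. For odd $k$, we attain it when $s\ge p/(6k+6)$ and either $k=1$ or $s\le1$. The five-price menu of Günther et al. (2026) has $k=2$. Its exponent $5s/(4s+p)$ is therefore exact for all $s<p/6$, and we describe its exceptional coefficients explicitly.

Section 2 sets up the model. Section 3 constructs the estimators, and Section 4 proves the lower bounds. Section 5 applies both to the standard links, and Section 6 concludes.

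## 2 Problem formulation

We observe features, actions and rewards $(X_i,A_i,R_i)_{i=1}^n$ and assume the following.

1. The tuples are independent. The features have a known law $Q$ on $[0,1]^p$, whose density is bounded and bounded away from zero.
2. The action $A_i$ is drawn from a known policy $\widetilde\pi_i(\cdot\mid X_i)$ on a menu $\mathcal A\subset\mathbb R$ of $d\ge2$ prices. All propensities are at least $\kappa>0$.
3. The reward is $R_i=C_iM(X_i,A_i)$, with a known measurable margin $0<M\le1$ and a conversion indicator satisfying
$$
\mathbb P(C_i=1\mid X_i=x,A_i=a)=g_a(\theta(x)),\qquad g_a(\theta)=G(\theta_1+\theta_2a).
$$
The inverse link $G$ is known and smooth, with $G'>0$.
4. The unknown function $\theta(\cdot)$ takes values in a known compact set $\Theta\subset\mathbb R^2$ with nonempty interior, on which $0<g_a<1$ for all prices considered. It satisfies $\|\theta-\theta(0)\|_{C^s}\le H$ for given $s,H>0$.

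The $C^s$ norm is the maximum of the supremum norms of the derivatives up to order $s_0=\lceil s\rceil-1$ and the $(s-s_0)$-Hölder constants of those of order $s_0$.

Fix a measurable policy $\bar\pi$ with values in a finite set $\bar{\mathcal A}$. Prices in $\bar{\mathcal A}\setminus\mathcal A$ are called *new*, and we assume that $\bar\pi$ uses one with positive probability. The value and the minimax risk are
$$
V(\bar\pi)=\int M(x,\bar\pi(x))\,g_{\bar\pi(x)}(\theta(x))\,dQ(x),\qquad
\mathcal R_n=\inf_{\widehat V}\sup_{\theta(\cdot)}\mathbb E\big[(\widehat V-V(\bar\pi))^2\big]^{1/2}.
$$
Estimators may be randomized. Throughout, $n$ is large, and constants in $\lesssim$ and $\asymp$ depend on neither $n$ nor $\theta(\cdot)$.

Let $D_j(\theta)$ be the design matrix with entries $\partial^\gamma g_a(\theta)/\gamma!$. Its rows are indexed by $a\in\mathcal A$, and its $j(j+3)/2$ columns by the multi-indices with $1\le|\gamma|\le j$. Define $\bar D_j(\theta)$ in the same way on $\bar{\mathcal A}$. For $k\ge1$ we consider three conditions.

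- **(K$_k$)** There is a smooth kernel matrix $\mathbf K(\theta)$ on a neighborhood of $\Theta$ with $\mathbf K^\top D_k=\bar D_k$.
- **(F$_k$)** The matrix $D_k(\theta)$ has full column rank on $\Theta$.
- **(N$_k$)** At some interior point $\theta^\circ$ of $\Theta$, no row of $\bar D_{k+1}$ belonging to a new price lies in the row space of $D_{k+1}$.

Condition (K$_k$) is the kernel identity of Günther et al. (2026, Corollary 4.3), applied to the Taylor coefficients of the demand curve. It follows from (F$_k$) by taking $\mathbf K=D_k(D_k^\top D_k)^{-1}\bar D_k^\top$. Condition (N$_k$) excludes a kernel of the next order.

For $\beta>0$, put
$$
r=2\lceil k/2\rceil,\qquad \alpha(\beta)=\frac{(k+1)s+\beta}{p+2\beta},\qquad \alpha=\alpha(rs).
$$
We have $\alpha(\beta)<1/2$ exactly when $s<p/(2k+2)$, and then $\alpha(\beta)$ is strictly increasing in $\beta$.

Partition $[0,1]^p$ into *coarse cubes* of side $h=1/\lceil n^{1/p}\rceil$, and set $\eta=h^s$. When $s<p/(2k+2)$, choose $t=32^{-L}$ with $L\in\mathbb N$ and $t^p\asymp n^{2\alpha(\beta)-1}$. Then
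$$
n^{-\alpha(\beta)}\asymp(nt^p)^{-1/2}\asymp\eta^{k+1}t^\beta,\qquad \eta\lesssim t^s. \tag{2.1}
$$

## 3 Estimation of value

The value is a finite sum over $\bar a\in\bar{\mathcal A}$, so we fix one $\bar a$. Write $g=g_{\bar a}$, $w(x)=M(x,\bar a)\mathbf 1_{\{\bar\pi(x)=\bar a\}}$ and $dQ_w=w\,dQ$. We estimate $\int g(\theta(x))\,dQ_w$ and truncate the result to $[0,1]$. Inner products and norms with subscript $w$ refer to $L^2(Q_w)$.

### 3.1 Kernel construction

Let $z(\theta)=(g_a(\theta))_{a\in\mathcal A}$. Inverting the link at two logged prices gives a smooth map $\vartheta(\cdot)$, defined near $z(\Theta)$, with $\vartheta(z(\theta))=\theta$. Let $K$ be the column of $\mathbf K$ for $\bar a$. For $\mu$ near $z(\Theta)$, $\vartheta=\vartheta(\mu)$ and $y\in\mathbb R^d$, define
$$
\psi(\mu;y)=g(\vartheta)+K(\vartheta)^\top(y-z(\vartheta)),\qquad
\zeta(\mu;y)=D_k(\vartheta)^+(y-z(\vartheta)).
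$$
The vector $\zeta$ is used only under (F$_k$), with $D_k^+=(D_k^\top D_k)^{-1}D_k^\top$. Taylor's theorem gives
$$
\begin{aligned}
\rho(u)&:=g(\vartheta+u)-\psi(\mu;z(\vartheta+u))=O(|u|^{k+1}),\\
\zeta_\gamma(u)&:=\zeta_\gamma(\mu;z(\vartheta+u))=u^\gamma+O(|u|^{k+1}),\qquad 1\le|\gamma|\le k.
\end{aligned}\tag{3.1}
$$
Thus $\psi$ is an orthogonal score of order $k$, as in Bonhomme et al. (2024). We will estimate its remainder $\rho$ from pairs of policyholders with nearly equal features, following the use of close pairs in Robins et al. (2008).

**Example 3.1.** Suppose that $u$ is scalar and that single quotes give unbiased estimates of $u,\dots,u^k$. Consider two policyholders with coefficients $u$ and $u'$. For $k=1$ and $k=2$, we can estimate the average of the next power with errors
$$
\frac{u^2+u'^2}{2}-uu'=\frac{(u-u')^2}{2},\qquad
\frac{u^3+u'^3}{2}-\frac{u^2u'+uu'^2}{2}=\frac{(u+u')(u-u')^2}{2}.
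$$
By symmetry, the small factor $u-u'$ occurs to an even power. This is the origin of $r$.

**Lemma 3.2 (Pair correction).** *Assume (F$_k$), and let $r_j$ be the smallest even integer that is at least $2k+1-j$. There is a symmetric matrix $B(\vartheta)$, smooth near $\Theta$, with $B_{\gamma\gamma'}=0$ for $|\gamma|+|\gamma'|\le k$, such that*
$$
\Delta(u,u')=\tfrac12\big(\rho(u)+\rho(u')\big)-\zeta(u)^\top B\,\zeta(u')
$$
*satisfies, for small $u,u'$,*
$$
|\Delta(u,u')|\lesssim\sum_{j=k+1}^{2k+1}(|u|+|u'|)^{j-r_j}|u-u'|^{r_j}.
$$

**Proof.** Fix $k+1\le j\le2k$ and put $l=2k+1-j$. Let $\mathcal I$ be the polynomial ideal generated by the two coordinates of $u-u'$. We claim that every homogeneous polynomial of degree $j$ in $(u,u')$ is congruent, modulo $\mathcal I^l$, to a homogeneous polynomial of degree at most $k$ in each of $u$ and $u'$.

Take a monomial with $i>k$ unprimed factors. Replacing $l$ of these factors $u_c$ by $u_c-u'_c$ gives an element of $\mathcal I^l$. Subtracting it from the monomial leaves terms whose unprimed degree lies between $i-l\ge j-k$ and $i-1$. Repeating this step brings the unprimed degree into $[j-k,k]$. Primed factors are treated in the same way. This proves the claim and defines a linear reduction map.

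If the polynomial is symmetric in $u$ and $u'$, we symmetrize its reduction. In the coordinates $u\pm u'$, the difference is then even in $u-u'$, so it belongs to $\mathcal I^{r_j}$.

Now choose the entries of $B$ with $|\gamma|+|\gamma'|=j$ successively for $j=k+1,\dots,2k$. By (3.1), they leave the Taylor terms of $\Delta$ of degree below $j$ unchanged, and they subtract $\sum B_{\gamma\gamma'}u^\gamma u'^{\gamma'}$ in degree $j$. We can therefore place the term of degree $j$ in $\mathcal I^{r_j}$, with coefficients smooth in $\vartheta$. The Taylor remainder gives the summand $j=2k+1$. □

We next prepare the sample. Use a Poisson$(n/2)$ number of observations, and return zero in the exponentially unlikely event that this number exceeds $n$. Keep observation $i$ with probability $\kappa/\widetilde\pi_i(A_i\mid X_i)$. The retained observations have features with law $Q$ and uniform actions.

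Assign them at random to a fixed number of folds. Up to the negligible event above, the folds are independent Poisson samples with feature intensity $n_0Q$, where $n_0\asymp n$. If $\mathbf e_a$ denotes the one-hot vector of $a$, then $Y_i=d\,C_i\mathbf e_{A_i}$ has conditional mean $z(\theta(X_i))$.

Let $\mu(\cdot)$ be the $L^2(Q)$ projection of $z\circ\theta$ onto the functions that are polynomials of degree at most $s_0$ on each coarse cube. By the density bounds, the projection kernel $P(x,x')$ is $O(n)$, and it vanishes between different cubes.

Write $\|\cdot\|_I$ for the $C^s$ norm after rescaling a coarse cube $I$ to unit size. The projection reproduces Taylor polynomials, so $\|\mu-z\circ\theta\|_I\lesssim\eta$. Multiplication and composition with smooth functions preserve bounded sets in $C^s$. The integral mean value formula therefore shows that $u(x)=\theta(x)-\vartheta(\mu(x))$ satisfies
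$$
\|u\|_I\lesssim\eta,\qquad \|\vartheta\circ\mu\|_I\lesssim1. \tag{3.2}
$$

One fold provides a pilot. On each cube $I'$ of a grid with side of order $n^{-1/(2p)}$, let $\widetilde\mu$ equal $(n_0Q(I'))^{-1}\sum_{X_i\in I'}Y_i$, truncated to $[0,1]^d$. Every fixed moment norm of $\widetilde\mu(x)-\mu(x)$ is $O(n^{-c_0})$, uniformly in $x$, where $c_0=\min\{1/4,\min(s,1)/(2p)\}$. Fix $J$ with $(J+1)c_0\ge1/2$.

Call $F(\mu;y)$ a *score* if it is affine in $y$, with smooth compactly supported coefficients in $\mu$. After a cutoff outside a neighborhood of $z(\Theta)$, the components of $\psi$, $\zeta$ and $B\zeta$ are scores. With $J+1$ further folds, define
$$
\begin{aligned}
\widehat\mu_l(x)&=\frac1{n_0}\sum_{i\in\text{fold }l}P(x,X_i)Y_i,\qquad 1\le l\le J,\\
\widehat F(x;y)&=\sum_{j=0}^J\frac1{j!}\,\partial_\mu^jF(\widetilde\mu(x);y)\big[\widehat\mu_1(x)-\widetilde\mu(x),\dots,\widehat\mu_j(x)-\widetilde\mu(x)\big],\\
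S_F(e)&=\frac1{n_0}\sum_{i\in\text{fold }J+1}w(X_i)\,e(X_i)\,\widehat F(X_i;Y_i),\qquad e\in L^2(Q_w).
\end{aligned}
$$
Undersmoothing on separate folds and unbiased estimation of Taylor terms are known devices; see Newey and Robins (2018) and Zhou et al. (2021).

### 3.2 Statistical properties

Let $\mathbb E_0$ denote expectation given the pilot, and put $F^*(x)=F(\mu(x);z(\theta(x)))$.

**Lemma 3.3.** *For every score $F$, we have $\mathbb E_0S_F(e)=\langle e,F^*+\varepsilon_F\rangle_w$, where $\varepsilon_F$ is uniformly bounded and $\mathbb E\|\varepsilon_F\|_w^2\lesssim1/n$. If $e$ is supported in one coarse cube, then $S_F(e)$ uses only the pilot and the data in that cube, and*
$$
\mathbb E_0S_F(e)^2\lesssim\|e\|_w^2/n.
$$

**Proof.** The vectors $\widehat\mu_l(x)$ are independent, with mean $\mu(x)$ and bounded second moments. Hence $\mathbb E_0\widehat F(x;y)^2\lesssim1$ for bounded $y$. Moreover, $\mathbb E_0\widehat F(x;y)$ is the Taylor polynomial of $F$ at $\widetilde\mu(x)$, evaluated at $\mu(x)$. Its remainder is $O(|\widetilde\mu(x)-\mu(x)|^{J+1})$, which proves the first assertion.

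Locality follows from that of $P$. For $e$ supported in $I$, the second moment formula for Poisson sums and the Cauchy–Schwarz inequality give $\mathbb E_0S_F(e)^2\lesssim(Q(I)+n_0^{-1})\|e\|_w^2$. □

**Proposition 3.4 (Parametric rate).** *Under (K$_k$), we have $\mathcal R_n\lesssim n^{-1/2}+n^{-(k+1)s/p}$. In particular, $\mathcal R_n\lesssim n^{-1/2}$ for $s\ge p/(2k+2)$.*

**Proof.** Use $S_\psi(1)=\sum_IS_\psi(\mathbf 1_I)$. Given the pilot, the summands are independent, and their variances add up to $O(1/n)$. By (3.1) and (3.2), the conditional bias is $O(\eta^{k+1}+\|\varepsilon_\psi\|_w)$. □

**Proposition 3.5 (Rate below the threshold).** *Assume (F$_k$) and $s<p/(2k+2)$. Suppose that $k\le2$ or $s\le1$. If $k$ is odd, suppose also that $s\ge p/(6k+6)$. Then $\mathcal R_n\lesssim n^{-\alpha}$.*

**Proof.** Take $\beta=rs$ in (2.1). For odd $k$, the additional assumption is equivalent to $\alpha\ge1/4$, which gives $\eta\lesssim t^{2s}$.

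Divide the coarse cubes into fine cubes of side $th$. Let $\Pi$ be the $L^2(Q_w)$ projection onto piecewise polynomials of degree at most $s_0$ on the fine cubes. Choose an orthonormal basis $\mathcal E$ of its range, with each element supported in one fine cube. Our estimator is
$$
\widehat V=S_\psi(1)+\sum_{e\in\mathcal E}S_\zeta(e)^\top S_{B\zeta}(e),
$$
where $S_\psi$, $S_\zeta$ and $S_{B\zeta}$ share the pilot and otherwise use disjoint folds.

*Variance.* A coarse cube carries $O(t^{-p})$ basis functions. For each component $\gamma$, its contribution to the second term is the inner product of two conditionally independent vectors of that dimension. By Lemma 3.3, their second moment matrices have operator norm $O(1/n)$. The second moment of the inner product is the trace of the product of these matrices, which is $O(t^{-p}n^{-2})$. Summing over the independent cubes shows that $\widehat V$ has conditional variance $O(t^{-p}/n)=O(n^{-2\alpha})$.

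*Bias.* Up to a term with root mean square $O(n^{-1/2})$, the conditional bias is $-b$, where
$$
b=\int\rho(u(x))\,dQ_w-\langle\Pi\zeta^*,(B\zeta)^*\rangle_w.
$$
Suppose first that $s\le1$. Then $\vartheta\circ\mu$ is constant on coarse cubes, and $\Pi$ averages over fine cubes. Summing over the fine cubes $I'$ of positive mass, we get
$$
b=\sum_{I'}\frac1{Q_w(I')}\iint_{I'\times I'}\Delta(u(x),u(x'))\,dQ_w(x)\,dQ_w(x').
$$
Here $|u(x)-u(x')|\lesssim\eta t^s$, so Lemma 3.2 gives $|b|\lesssim\sum_j\eta^jt^{r_js}$. Since $r_{j+2}=r_j-2$ and $\eta\lesssim t^s$, the terms $j=k+1$ and $j=k+2$ dominate. The first is $\eta^{k+1}t^{rs}$. The second is the first multiplied by $\eta$ for even $k$, and by $\eta t^{-2s}\lesssim1$ for odd $k$. Thus $|b|\lesssim n^{-\alpha}$.

Now let $k\le2$, so that $r=2$, and let $s$ be arbitrary. We write
$$
b=\int\Delta(u(x),u(x))\,dQ_w+\big\langle(1-\Pi)\zeta^*,(1-\Pi)(B\zeta)^*\big\rangle_w.
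$$
The integral is $O(\eta^{2k+1})$ by Lemma 3.2. Each $\zeta_\gamma$ is a sum of monomials of degree $|\gamma|$ in $u$, multiplied by smooth functions of $(\vartheta,u)$. By (3.2) and the zero pattern of $B$,
$$
\|\zeta^*_\gamma\|_I\lesssim\eta^{|\gamma|},\qquad \|(B\zeta)^*_\gamma\|_I\lesssim\eta^{k+1-|\gamma|}.
$$
Taylor approximation on the fine cubes gives $\|(1-\Pi)f\|_w\lesssim t^s\max_I\|f\|_I$. Hence $|b|\lesssim\eta^{2k+1}+\eta^{k+1}t^{2s}$. For both $k=1$ and $k=2$ we have $\eta^k\lesssim t^{2s}$, and (2.1) finishes the proof. □

## 4 Lower bounds

Assume (N$_k$), and fix a new price $\bar a$ that $\bar\pi$ uses with positive probability. Some vector $\lambda$ in the null space of $D_{k+1}(\theta^\circ)$ is not orthogonal to the row of $\bar a$. Written as symmetric tensors, it defines a functional
$$
\Lambda F=\sum_{j=1}^{k+1}\frac1{j!}\sum_{c\in\{1,2\}^j}\lambda_c\,\partial_{c_1}\cdots\partial_{c_j}F(\theta^\circ)
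$$
with
$$
\Lambda1=0,\qquad \Lambda g_a=0\ \ (a\in\mathcal A),\qquad \Lambda g_{\bar a}\ne0. \tag{4.1}
$$
We construct two priors whose difference acts at each feature value like a multiple of $\Lambda$. The use of moment matching follows Lepski et al. (1999). Comparing mixtures cube by cube follows Birgé and Massart (1995) and Robins et al. (2009).

### 4.1 Prior construction

By (4.1), the difference can be hidden from single observations. We must also hide it from groups of observations while keeping $\theta(\cdot)$ smooth.

For a function $T$ on $(\mathbb R^p)^j$, let $\|T\|_*$ be the infimum of the total variation of $\sigma$ over all representations
$$
T(x_1,\dots,x_j)=\int f_1(x_1)\cdots f_j(x_j)\,d\sigma(f_1,\dots,f_j)
$$
with smooth real functions satisfying $\|f_l\|_{C^s(\mathbb R^p)}\le1$. In this section we take
$$
\beta=\begin{cases}rs,&k\le2\text{ or }s\le1,\\ rs-(s-1)/10,&k\ge3\text{ and }s>1.\end{cases} \tag{4.2}
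$$

**Lemma 4.1 (Multiscale correlations).** *Let $t=32^{-L}$ and $1\le j\le k+1$. There is a symmetric function $T_j$ on $(\mathbb R^p)^j$ with the following properties, uniformly in $L\ge1$.*

1. *$T_j(x,\dots,x)=1$.*
2. *If $U_1,U_2,\dots$ are independent and uniform on $[0,1]^p$, and the indices $\iota_1,\dots,\iota_j$ are not all equal, then $\mathbb E\,T_j(U_{\iota_1},\dots,U_{\iota_j})^2\lesssim t^p$.*
3. *$\|T_j\|_*\lesssim t^{-\beta}$.*

A bump of width $t$ around the diagonal gives the bound $t^{-js}$ in property 3. For even $k$ and $j=k+1$, the lemma saves at least a factor $t^s$. Multiscale decompositions are familiar from upper bounds for cubic functionals (Kerkyacharian and Picard, 1996). Here they serve to build the prior.

**Proof.** Averaging over permutations preserves the three properties, so we may ignore symmetry. Fix a smooth even function $0\le\omega\le1$ that equals one for $|y|\le1$ and zero for $|y|\ge2$. For $0\le i\le L$, put
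$$
t_i=4^it,\qquad b_i=2\cdot8^{-i}.
$$
Then $b_i\ge b_L=2t_L$ and $t_ib_i=2^{1-i}t$. For every set $S\subset\{1,\dots,j\}$ of even size, fix a partition $\mathcal M(S)$ of $S$ into pairs. Define
$$
\Omega_i=\prod_{l=2}^j\omega\Big(\frac{x_l-x_1}{b_i}\Big),\qquad
\Gamma_i=2^{1-j}\sum_{|S|\text{ even}}\ \prod_{\{l,m\}\in\mathcal M(S)}\Big(2\omega\Big(\frac{x_l-x_m}{t_i}\Big)-1\Big),
$$
and
$$
T_j=\Omega_L\Gamma_L+\sum_{i=0}^{L-1}\Omega_i(\Gamma_i-\Gamma_{i+1}). \tag{4.3}
$$
If all arguments coincide, then $\Omega_i=\Gamma_i=1$. This proves property 1.

*Two distinct points.* Suppose that the arguments take exactly two values, at distance $\delta$. Encode the pattern by a nonconstant vector $\xi\in\{\pm1\}^j$. If $\delta\ge2t_i$, then
$$
\Gamma_i=2^{1-j}\sum_{|S|\text{ even}}\prod_{l\in S}\xi_l
=2^{-j}\Big(\prod_l(1+\xi_l)+\prod_l(1-\xi_l)\Big)=0.
$$
Thus $T_j=0$ for $\delta\ge2t_L$. For $\delta<2t_L$, all $\Omega_i$ equal one, and (4.3) telescopes to $\Gamma_0$. In either case $|T_j|\le\mathbf 1_{\{\delta<2t\}}$, which gives property 2 for these patterns.

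*At least three distinct points.* The term of (4.3) at level $i\le L$ is bounded by 2. It vanishes unless two distinct points are within $8t_i$ of each other and all points are within $4b_i$ of each other. This event has probability $O((t_ib_i)^p)=O(2^{-ip}t^p)$. The triangle inequality in $L^2$ completes the proof of property 2.

*The norm.* Consider a product of boundedly many fixed, smooth, compactly supported functions of scaled differences $(x_l-x_m)/b$, with scales $b\le2$. Let $v_l$ be the smallest scale at which $x_l$ occurs, or 1 if it does not occur. Fourier inversion of each factor writes the product as a mixture of products of plane waves. The frequency in $x_l$ is at most $v_l^{-1}$ times the sum of the lengths of the Fourier variables. A plane wave of frequency $\xi$ has $C^s$ norm $O((1+|\xi|)^s)$, and the Fourier transforms decay rapidly. Taking real parts, we obtain
$$
\|\text{product}\|_*\lesssim\prod_{l=1}^jv_l^{-s}. \tag{4.4}
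$$
Each summand of $\Gamma_i$ involves an even number of variables, hence at most $r$, and $j\le r+1$. The term at level $i$ therefore has norm
$$
O(b_i^{-s}t_i^{-rs})=O\big((8/4^r)^{is}t^{-rs}\big)=O(2^{-is}t^{-rs}). \tag{4.5}
$$
Summing over $i$ proves property 3 when $\beta=rs$.

*The case $k\ge3$, $s>1$.* Now $r\ge4$. The levels $i>L/2$ contribute $O(t^{-rs+s/10})$ by (4.5). For $i\le L/2$ we have $t_i/b_i\le t^{1/2}$ and $t_i\le t^{4/5}$.

Put $\chi(y)=\omega(y)-\omega(y/4)$. By expanding and telescoping, write $\Gamma_i-\Gamma_{i+1}$ as a fixed linear combination of products over disjoint pairs of indices. Each product has one factor $\chi(y/t_i)$, and its other factors have the form $\omega(y'/t_{i'})$ with $i'\in\{i,i+1\}$. Here $y$ and $y'$ are differences within pairs. By (4.4), a product with fewer than $r/2$ pairs gains a factor $(t_i/b_i)^{2s}\le t^s$ over (4.5).

Set $\tau=t^{-1/10}$. In each product with $r/2$ pairs, replace $\chi(y/t_i)\,\omega(y'/t_{i'})$, for one choice of $y'$, by
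$$
\chi(y/t_i)-\chi(y/t_i)\big(1-\omega(y/t_{i'})\big)\frac{|y'|^2}{|y|^2}\,\omega\Big(\frac{y'}{8\tau t_i}\Big). \tag{4.6}
$$
This changes nothing on tuples with at most two distinct points. Indeed, $\chi(y/t_i)\ne0$ then forces $t_i<|y|<8t_i$ and $y'\in\{0,\pm y\}$.

The first term of (4.6) gives a product with fewer pairs. The second has the form $\tau^2\chi_1(y/t_i)\chi_2(y'/(\tau t_i))$, with fixed smooth compactly supported $\chi_1,\chi_2$. Since $\tau t_i\le b_i$, it gains a factor $\tau^{2-2s}=t^{(s-1)/5}$ over (4.5). All three gains are at most $t^{(s-1)/10}$, which proves property 3.

It remains to check property 2 for at least three distinct points. The earlier argument applies to every bounded product containing $\Omega_i\,\chi(y/t_i)$. This includes the second term of (4.6) when $y'=0$, or when $y$ and $y'$ come from the same pair of points. Otherwise that term is $O(\tau^2)$ and requires two different pairs of points to be close, an event of probability $O(t_i^p(\tau t_i)^p)$. The resulting $L^2$ norms form a geometric sum over $i\le L/2$, whose square is $O(\tau^{4+p}t^{8p/5})=O(t^p)$. □

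Let $\mathcal B$ consist of the smooth maps $f:\mathbb R^p\to\mathbb R^2$ supported in $[1/4,3/4]^p$ with $\|f\|_{C^s}\le c_1$, for a small constant $c_1$. Fix a nonzero smooth function $0\le\phi\le1$ supported in the same cube. Put $\varphi=\phi^{(k+1)!}$, so that $\varphi^{1/j}$ is smooth for $j\le k+1$.

**Lemma 4.2 (Realization of the moments).** *Fix $J\ge k+1$. There is a signed measure $\nu$ on $\mathcal B$, with total mass zero and total variation $O(\eta^{-(k+1)}t^{-\beta})$, such that for all points $x_l$ and coordinates $c_l\in\{1,2\}$,*
$$
\int\prod_{l=1}^j\eta f_{c_l}(x_l)\,d\nu(f)=
\begin{cases}
\lambda_c\,T_j(x_1,\dots,x_j)\prod_l\varphi(x_l)^{1/j},&1\le j\le k+1,\\
0,&k+1<j\le J.
\end{cases}
$$

**Proof.** Fix $j\le k+1$. By Lemma 4.1, the right-hand side is a signed mixture of tensor products $f^{(1)}\otimes\dots\otimes f^{(j)}$ of elements of $\mathcal B$, with total variation $O(t^{-\beta})$. It is symmetric in the pairs $(x_l,c_l)$. We may therefore replace each product by its symmetrization, which equals
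$$
\frac{j^j}{2^jj!}\sum_{\xi\in\{\pm1\}^j}\xi_1\cdots\xi_j\Big(\frac1j\sum_l\xi_lf^{(l)}\Big)^{\otimes j}.
$$
Since $\mathcal B$ is convex and symmetric, the right-hand side is the $j$-th moment of a signed measure $\nu_j$ on $\mathcal B$ with total variation $O(t^{-\beta})$.

Solving a Vandermonde system gives a fixed signed measure $\sigma_j$ on $[-1,1]$ with $\int v^i\,d\sigma_j=\mathbf 1_{\{i=j\}}$ for $0\le i\le J$. Let $\nu$ be the image of $\sum_{j=1}^{k+1}\eta^{-j}\sigma_j\otimes\nu_j$ under $(v,f)\mapsto vf$. □

### 4.2 Minimax risk

**Proposition 4.3 (Lower bound).** *Assume (N$_k$). Then $\mathcal R_n\gtrsim n^{-1/2}$ for all $s>0$. If $s<p/(2k+2)$, then, with $\beta$ from (4.2),*
$$
\mathcal R_n\gtrsim n^{-\alpha(\beta)}\ge n^{-\alpha}.
$$
*In this range, $\alpha(\beta)<\alpha$ whenever $k\ge3$ and $s>1$.*

**Proof.** For the first claim, compare the constant coefficients $\theta^\circ$ and $\theta^\circ+(cn^{-1/2},0)$ for a small $c$. The squared Hellinger distance of the samples is $O(c^2)$. The values differ by order $cn^{-1/2}$, because $G'>0$ and $M>0$.

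Now let $s<p/(2k+2)$ and choose $t$ as in (2.1). Fix $J\ge k+1$ with $\eta^{J+1}\le1/n$, and put $\epsilon=c_2n^{-\alpha(\beta)}$. For small $c_2$, the positive and negative parts of $\epsilon\nu$ have equal mass at most one. Adding the missing mass at $f=0$ gives probability measures $\nu_+$ and $\nu_-$ with $\nu_+-\nu_-=\epsilon\nu$.

On a coarse cube $I$ with lower corner $x_I$, set
$$
\theta(x)=\theta^\circ+\eta f_I\big((x-x_I)/h\big),\qquad \varphi_I(x)=\varphi\big((x-x_I)/h\big).
$$
For small $c_1$ and large $n$, every choice of $f_I\in\mathcal B$ gives an admissible function. Define
$$
W(x)=M(x,\bar\pi(x))\,\Lambda g_{\bar\pi(x)}\,\frac{dQ}{dx}(x).
$$
Under the prior with sign $\pm$, draw the $f_I$ independently from $\nu_\pm$, exchanging the two laws on those cubes where $\int_I\varphi_IW<0$.

*The values are separated.* Taylor expansion to order $J$, Lemma 4.2 and property 1 of Lemma 4.1 give
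$$
\mathbb E_+V(\bar\pi)-\mathbb E_-V(\bar\pi)=\epsilon\sum_I\Big|\int_I\varphi_IW\,dx\Big|+O(1/n).
$$
The sum converges to $\int\varphi\cdot\int|W|$. This is clear for continuous $W$ and follows in general by approximation in $L^1$. The limit is positive by (4.1). Under either prior, independence gives $\operatorname{Var}V(\bar\pi)=O(\eta^2/n)=o(\epsilon^2)$. Hence the value concentrates at two levels that are separated by order $\epsilon$.

*The samples are close.* Condition on all features and actions, whose law does not depend on the prior. Conversions in different cubes are then independent. Consider a cube with $N$ observations at rescaled locations $x_1,\dots,x_N$. The likelihood of a given conversion vector is
$$
F(u_1,\dots,u_N)=\prod_{i=1}^N\ell_i(\theta^\circ+u_i),\qquad u_i=\eta f_I(x_i),\qquad \ell_i\in\{g_{A_i},1-g_{A_i}\}.
$$
Each partial derivative of order at most $J+1$ is bounded independently of $N$, since the undifferentiated factors lie in $[0,1]$. Up to sign, the difference of the two mixed likelihoods is therefore
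$$
\epsilon\sum_{j=1}^{k+1}\frac1{j!}\sum_{\iota,c}\partial_{(\iota_1,c_1)}\cdots\partial_{(\iota_j,c_j)}F(0)\,\lambda_c\,T_j(x_{\iota_1},\dots,x_{\iota_j})\prod_l\varphi(x_{\iota_l})^{1/j}+O(N^{J+1}/n),
$$
where $\iota$ ranges over $\{1,\dots,N\}^j$. By (4.1), the terms with $\iota_1=\dots=\iota_j=i$ add up to
$$
\epsilon\,\varphi(x_i)\,\Lambda\ell_i\prod_{m\ne i}\ell_m(\theta^\circ)=0.
$$
Given $N$, the locations are independent with a uniformly bounded density, so property 2 of Lemma 4.1 applies to all remaining terms. The largest likelihood difference, over all actions and conversion vectors, thus has conditional second moment $O(N^{2J+2}(\epsilon^2t^p+n^{-2}))$.

There are $2^N$ conversion vectors, each with likelihood at least $c_3^N$ for some $c_3>0$. The count $N$ is binomial with bounded mean, so $\mathbb E[(2/c_3)^NN^{2J+2}]\lesssim1$. Squared Hellinger distance is subadditive over products. Summing over the $O(n)$ cubes and averaging over features and actions, we bound it for the two full samples by
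$$
O(n\epsilon^2t^p+1/n)=O(c_2^2+1/n).
$$
For small $c_2$, the total variation distance is therefore at most $1/2$.

An estimator with maximal root mean square error $o(\epsilon)$ along a subsequence would distinguish the two priors with vanishing error probability. This contradicts the total variation bound. The last assertion follows from the monotonicity of $\alpha(\cdot)$. □

## 5 Application to insurance pricing

### 5.1 The number of logged prices

We now compute the order of the kernel for the standard links.

**Proposition 5.1 (Order of the kernel).** *Let the menu consist of any $d\ge2$ distinct prices.*

1. *For the log link, (K$_k$) and (N$_k$) hold with $k=d-1$.*
2. *For the probit link, they hold with $k=\lfloor d/2\rfloor$.*
3. *For the logit link, let $k$ be the largest integer with $k(k+3)/2\le d$. Then (N$_k$) holds. There is a closed null set $Z\subset\mathbb R^2$, depending only on the menu, such that (F$_k$) holds whenever $\Theta\cap Z=\emptyset$.*

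**Proof.** For $\theta_2\ne0$, the columns of $D_j$, viewed as functions of $v=\theta_1+\theta_2a$, span
$$
\mathcal S_j=\operatorname{span}\{v^lG^{(i)}(v):1\le i\le j,\ 0\le l\le i\}.
$$
For the log link, this is $G'$ times the polynomials of degree at most $j$. For the probit link, $G^{(i)}/G'$ is a polynomial of exact degree $i-1$, so we obtain $G'$ times the polynomials of degree at most $2j-1$.

In both cases the degree for $j=k$ is at most $d-1$. With the Lagrange polynomials $L_a$ of the menu, the matrix
$$
\mathbf K_{a,\bar a}(\theta)=L_a(\bar a)\,\frac{G'(\theta_1+\theta_2\bar a)}{G'(\theta_1+\theta_2a)}
$$
verifies (K$_k$). By continuity this includes $\theta_2=0$. For $j=k+1$ and $\theta_2\ne0$, the space contains $G'$ times a polynomial whose zeros are exactly the logged prices. This gives (N$_k$).

For the logit link, $G^{(i)}$ has poles of order $i+1$ at all odd multiples of $\pi\sqrt{-1}$. In a relation $\sum_iP_iG^{(i)}=0$ with polynomial coefficients, the coefficient of the highest derivative must vanish at all these points, so it is zero. Hence $\dim\mathcal S_j=j(j+3)/2$.

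The Wronskian of linearly independent analytic functions is nonzero at some real $v_0$. Their evaluation determinant, divided by the Vandermonde determinant, tends to a nonzero limit as the nodes approach $v_0$. Thus, for any finite set of prices, the design matrix has maximal rank at $\theta=(v_0,\theta_2)$ for small $\theta_2\ne0$. Its minors are analytic in $\theta$, so the rank is maximal outside a closed null set.

Applied to $\mathcal A$ with $j=k$, this gives (F$_k$). Applied to each $\mathcal A\cup\{\bar a\}$ with $j=k+1$, it gives (N$_k$), since $d+1\le(k+1)(k+4)/2$. □

Combining this with Propositions 3.4, 3.5 and 4.3 gives our main result.

**Corollary 5.2 (Minimax rates).** *In the setting of Section 2, take one of the three links and $k$ as in Proposition 5.1. For the logit link, assume $\Theta\cap Z=\emptyset$. Then $\mathcal R_n\asymp n^{-1/2}$ if and only if $s\ge p/(2k+2)$. For smaller $s$, we have $\mathcal R_n\gtrsim n^{-\alpha}$, and the following holds for the logit link.*

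1. *For even $k$, $\mathcal R_n\asymp n^{-\alpha}$ if and only if $k=2$ or $s\le1$.*
2. *For odd $k$, $\mathcal R_n\asymp n^{-\alpha}$ if $s\ge p/(6k+6)$ and either $k=1$ or $s\le1$.*

The first cases for the logit link are as follows.

| Logged prices | Root-$n$ threshold | Exponent $\alpha$ below it | Proved exact for |
|---|---|---|---|
| 2–4 | $p/4$ | $4s/(4s+p)$ | $s\ge p/12$ |
| 5–8 | $p/6$ | $5s/(4s+p)$ | all $s$ |
| 9–13 | $p/8$ | $8s/(8s+p)$ | $p/24\le s\le1$ |
| 14–19 | $p/10$ | $9s/(8s+p)$ | $s\le1$ |

For large $p/s$, root-$n$ evaluation requires about $p/(2s)$ prices under the log link, $p/s$ under the probit link, and $p^2/(8s^2)$ under the logit link. Also, $\alpha\to0$ as $s\to0$. If the coefficients may depend arbitrarily on the features, as they may for the kernelized IPS estimator, then no fixed finite menu gives a uniform polynomial rate under any of these links.

### 5.2 The five-price experiment

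Günther et al. (2026) log the adjustments $\mathcal A=\{-20\%,-10\%,0\%,10\%,20\%\}$. Any five equally spaced prices reduce to this menu by an affine change of the action.

**Proposition 5.3 (Five prices).** *Consider this menu with the logit link, and assume $\theta_2\ne0$ on $\Theta$.*

1. *If $\theta_1\ne0$ on $\Theta$, then for all $s>0$,*
$$
\mathcal R_n\asymp n^{-\min\{1/2,\;5s/(4s+p)\}}.
$$
2. *If $\Theta$ has an interior point with $\theta_1=0$, then $\mathcal R_n\gtrsim n^{-\min\{1/2,\;4s/(4s+p)\}}$. This order is attained for $s\ge p/12$.*

**Proof.** With $v=\theta_1+\theta_2a$, we have $G''=G'(1-e^v)/(1+e^v)$. After multiplication by $(1+e^v)/G'$, the linear combinations of the columns of $D_2$ correspond bijectively to the functions
$$
P_1(a)-P_2(a)e^{\theta_2a},\qquad \deg P_1,\deg P_2\le2, \tag{5.1}
$$
in which the quadratic coefficient of $P_2$ is $e^{\theta_1}$ times that of $P_1$.

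Ignore this constraint for the moment. By Rolle's theorem, a nonzero function (5.1) has at most five real zeros, and at most three if both polynomials are affine. Hence the functions (5.1) that vanish on $\mathcal A$ form a line, and their nonzero members vanish at no new price.

If $P_2(a)=P_1(-a)$, then (5.1) multiplied by $e^{-\theta_2a/2}$ is odd. We can choose $P_1\ne0$ so that it vanishes at the two positive prices, and hence on all of $\mathcal A$. This function spans the line. Its two quadratic coefficients are equal, and they are nonzero because it has five zeros. It therefore satisfies the constraint exactly when $\theta_1=0$.

In case 1, (F$_2$) follows, and (N$_2$) holds by Proposition 5.1. In case 2, the function just constructed proves (N$_1$). Condition (F$_1$) always holds, since the rows of $D_1$ are positive multiples of $(1,a)$. Propositions 3.4, 3.5 and 4.3 now give both claims. □

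For instance, take six continuous features and Lipschitz coefficients. Every menu of four prices has minimax error of order at least $n^{-2/5}$. The five-price menu achieves $n^{-1/2}$ if the conversion probability at the default price stays away from $1/2$. If $\Theta$ has an interior point at which this probability equals $1/2$, the rate returns to $n^{-2/5}$.

## 6 Conclusion

The kernelized IPS estimator evaluates new prices without a model for the features because its regression assumption is linear in the coefficients. Under the standard nonlinear links, no estimator retains this property at a polynomial rate. Smoothness in the features and additional logged prices can substitute for each other, and Corollary 5.2 gives the exact trade-off for root-$n$ evaluation. For the nondegenerate five-price logit experiment, the minimax rate is determined at every smoothness level.

Our estimators use the feature law and $s$, and we have not tracked constants. The exact exponent remains open for odd $k$ with $s<p/(6k+6)$, and in general for the probit and log links below their thresholds. For $k\ge3$ and $1<s<p/(2k+2)$, we have shown that it is strictly smaller than $\alpha$, but we have not determined it.
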